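# Diffusion and neural-field models follow spiking networks with short-term depression for times nearly proportional to network size

Claude

*Autonomous unpublished manuscript*

## Abstract

Pietras, Schmutz and Schwalger proposed a Langevin equation for networks of linear-nonlinear Poisson neurons with depressing synapses, and used it to describe population spikes and hippocampal replay. They asked for a proof that it is the diffusion approximation of the network, and for its continuum limit. We answer both questions for smooth positive transfer functions and smooth connectivity on a periodic grid. The continuum limit is a stochastic neural field with one additional variable.

A network of $n$ neurons can be coupled to its mesoscopic model so that, with probability tending to one, their trajectories differ by $O((\log n)^6/n)$ throughout any time interval of length $o(n/(\log n)^{13})$. This accuracy is optimal up to the logarithmic factor. No stability is assumed, so the network may oscillate, burst or be chaotic. After a small enlargement of the event, the comparison also holds in relative terms for events of stretched-exponentially small probability. It does not reach escapes that take a time exponential in $n$.

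## Author summary

Population models are usually justified by showing that they follow a large network over a fixed time interval. This is not enough for spontaneous activity. Before a replay event the network may wait for a long time, and the event then amplifies a tiny fluctuation into a macroscopic wave. The standard error bounds are amplified too, and become useless. We show that the errors of a stochastic population model are small enough to be absorbed into its own noise. As a result, the model reproduces long trajectories of the network, including any bursts they contain. We also identify the field equation that does this for neurons spread over a ring or a sheet.

## Introduction

Finite networks of spiking neurons can generate bursts and traveling waves without external noise. To study this, Pietras, Schmutz and Schwalger [1], building on [2], reduced a population of linear-nonlinear Poisson (LNP) neurons with short-term depression to three variables: the input potential $h$, the mean synaptic resource $x$, and its second moment $Q$. A ring of such populations produced irregular replay, in close agreement with simulations of the network.

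They left two mathematical problems open. The first is to justify the diffusion model rigorously. The second is to find the stochastic neural field that arises when the populations fill the ring, and to prove convergence to it. A recent paper on depressing synapses still describes this finite-size theory as non-rigorous [3].

The classical result is due to Kurtz [4]. Using the Komlós–Major–Tusnády coupling [5], he approximated density-dependent Markov chains by diffusions with error $O(\log n/n)$ on a fixed time interval. For finitely many LNP populations without plasticity, weak and strong error bounds were proved in [6] and [7]. In continuous space, Chevallier and Ost [8] proved a central limit theorem and constructed a stochastic neural field with the same Gaussian fluctuations; see also [9]. These results concern fixed time intervals too. Longer intervals have been reached near a stable equilibrium [10] or a stable family of bumps [11].

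Two obstacles separate this theory from the replay model. First, Kurtz's construction uses a separate Poisson clock for each type of jump. Here the jump depends on the position of the neuron and on the hidden state of its synapse, so the types form a continuum. Second, Gronwall's inequality multiplies the error by $e^{CT}$. This leaves only times of order $\log n$, which is also the time an instability needs to amplify a single finite-size fluctuation.

In this paper, we overcome the first obstacle by constructing the white noise as the innovation of a filtering problem. The construction draws on the martingale embedding of Eldan, Mikulincer and Zhai [12], in the filtering form of [13], and on the Gaussian smoothing of Stein identities used by Bonis [14]. Stein's method was applied to strong approximation in [15], and identities based on adding one spike were used for Hawkes processes in [16]. We overcome the second obstacle by steering the mesoscopic model towards the network and removing the steering force with Girsanov's theorem. This device comes from the ergodic theory of stochastic equations [17, 18].

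The Results section states the models and the theorem. The Discussion describes its scope, and the Methods section contains the proof.

## Results

### Microscopic network dynamics

Place $N\ge1$ neurons at each of the $M=m^d$ sites of the regular grid on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Let $n=MN$, let $\theta_i$ be the position of neuron $i$, and let $\nu_M$ be the uniform probability measure on the grid. The network of [1] is

$$
\begin{aligned}
dh^n(t,\theta)&=\frac{\mu(t,\theta)-h^n}{\tau}\,dt+\frac{U_0}{n}\sum_{j}w(\theta,\theta_j)\,x_j(t^-)\,d\mathcal N_j,\\
dx_i&=\frac{1-x_i}{\tau_D}\,dt-U_0\,x_i(t^-)\,d\mathcal N_i .
\end{aligned}\tag{1}
$$

The spike count $\mathcal N_i$ has conditional intensity $f_i(t)=f(h^n(t^-,\theta_i))$. The resources are summarized by the measure $X^n=n^{-1}\sum_i x_i\delta_{\theta_i}$.

We assume the following throughout.

- $\tau,\tau_D>0$ and $0<U_0\le1$.
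- The transfer function $f:\mathbb R\to(0,\infty)$ and the kernel $w$ are $C^\infty$.
- The input $\mu$ is deterministic and measurable in $t$. It may depend on $n$, but $\mu$ and each of its $\theta$-derivatives are bounded uniformly in $t$ and $n$.
- Initially $h^n=h_0$ and $x_i=x_0(\theta_i)$, where $h_0$ and $x_0$ are $C^\infty$ and $0<x_0\le1$.

The transfer function and the cosine kernel of [1] satisfy these assumptions. For fixed $M$, every weight matrix has the form $J_{\alpha\beta}=w(\theta_\alpha,\theta_\beta)$, so their network with several environments is also included.

### Diffusion model and stochastic neural field

Let $\nu$ be a probability measure on $\mathbb T^d$. Let $W$ be the Wiener process whose derivative is space-time white noise with intensity $dt\,\nu(d\theta)$. Write $(wX)(\theta)=\langle X,w(\theta,\cdot)\rangle$. Both mesoscopic models have the form

$$
\begin{aligned}
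dh&=\frac{\mu-h}{\tau}\,dt+U_0\,w\,d\Phi,\qquad dX=\frac{\nu-X}{\tau_D}\,dt-U_0\,d\Phi,\\
d\Phi&=f(h)X\,dt+\sqrt{\frac{Qf(h)}{n}}\;dW,\\
\partial_tQ&=2\,\frac{\bar x-Q}{\tau_D}-U_0(2-U_0)\,Qf(h),
\end{aligned}\tag{2}
$$

with initial values $h_0$, $X=x_0\nu$ and $Q=x_0^2$. They differ in the choice of $\nu$ and $\bar x$.

**(P) Populations.** Here $M$ is fixed, $\nu=\nu_M$, and $\bar x$ is the density of $X$ with respect to $\nu$. Evaluated at the sites, Eq. (2) is exactly the three-variable diffusion model of [1].

**(F) Field.** Here $M\ge n^\varepsilon$ for some fixed $\varepsilon>0$, which allows a single neuron per site. The measure $\nu$ is normalized Lebesgue measure, and

$$
\partial_t\bar x=\frac{1-\bar x}{\tau_D}-U_0\,\bar x f(h),\qquad \bar x(0)=x_0. \tag{3}
$$

The extra variable is needed because $X$ inherits spatial white noise and is only a distribution. Feeding it into the equation for $Q$, as a formal limit of (P) would do, leaves $\sqrt Q$ undefined. The smooth fields $\bar x$ and $Q$ are the first two moments of the resource of a probe synapse, which is driven by the realized rate $f(h)$ but does not act on the network. The distribution $X$ is the resource actually present.

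Fix an integer $s\ge5d$, and in case (F) also require $s\ge2d/\varepsilon$. We regard $X$ as an element of the Sobolev space $H^{-s}$. Equation (2) has a unique solution until it explodes or $Q$ reaches zero (see Methods).

### Approximation over long time intervals

Write $\mathbf Y^n=(h^n,X^n)$ and $\mathbf Y=(h,X)$ for the paths on $[0,T]$, with distance

$$
\operatorname{dist}(\mathbf Y^n,\mathbf Y)=\sup_{t\le T}\big(\|h^n_t-h_t\|_\infty+\|X^n_t-X_t\|_{-s}\big).
$$

For a set $A$ of paths, $A^\delta$ denotes its $\delta$-neighborhood. A solution that ends by time $T$ is at infinite distance from every path and belongs to no such set.

**Theorem.** *Under the assumptions above, in either case (P) or (F), there are constants $c,C>0$ with the following property. Let $n\ge3$, $T\ge1$ and $L\ge\log n$ satisfy $L^{13}T\le cn$, and put*

$$
\delta=\frac{CL^6}{n},\qquad \eta=C\sqrt{\frac{L^{13}T}{n}} .
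$$

*(a) The network and the mesoscopic model can be coupled so that*

$$\mathbb P\big(\operatorname{dist}(\mathbf Y^n,\mathbf Y)>\delta\big)\le\eta .$$

*(b) For every measurable set $A$ of paths,*

$$
\begin{aligned}
\mathbb P(\mathbf Y^n\in A)&\le(1+\eta)\,\mathbb P(\mathbf Y\in A^\delta)+e^{-L},\\
\mathbb P(\mathbf Y\in A)&\le(1+\eta)\,\mathbb P(\mathbf Y^n\in A^\delta)+e^{-L}.
\end{aligned}
$$

*The constants do not depend on $n$, $T$ or $L$, and depend on $\mu$ only through its bounds. They may depend on $M$ in case (P), but not in case (F).*

The choice $L=\log n$ gives the statement in the abstract. The order $1/n$ cannot be improved. At the first spike, $X^n$ jumps by at least a constant times $1/n$, and no continuous path can stay closer than half of that jump.

Larger values of $L$ give information about rare bursts. For example, take $T=n^{1/2}$ and $L=n^{1/30}$. Part (b) then compares probabilities as small as $\exp(-\tfrac12n^{1/30})$ with vanishing relative error. If the event is a threshold crossing of $h$, the threshold is moved by only $O(n^{-4/5})$.

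### Statistics of recorded activity

Suppose that the input potential is recorded at $O(T)$ prescribed points of $[0,T]\times\mathbb T^d$. Each sample carries an independent Gaussian measurement error of standard deviation $n^{-1/2}$, the scale of the finite-size noise.

**Corollary.** *Under the assumptions of the theorem with $L=\log n$, the laws of the microscopic and mesoscopic recordings have total variation distance $O\big(\sqrt{T(\log n)^{13}/n}\big)$.*

*Proof.* Use the coupling in (a). Given two paths at distance at most $\delta$, the recordings are Gaussian vectors with covariance $I/n$ whose means are $O(\delta\sqrt T)$ apart. Their total variation distance is $O(\delta\sqrt{nT})=O(\eta)$. ∎

For $T=o(n/(\log n)^{13})$, every statistic of the recording therefore has asymptotically the same law in the two models. This includes interburst intervals, serial correlations of replay direction, and the order in which environments are replayed.

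The time range of the corollary is optimal up to logarithms. In case (F), take $f\equiv2/\tau_D$, $w\equiv1$, $x_0\equiv1$, $U_0=1$ and $\tau=\tau_D$. By Eq. (6) below, the potential is a deterministic function minus the mean resource. It is Gaussian in the field model. In the network, the variables $1-x_i$ are independent and converge to the skewed law $\mathrm{Beta}(2,1)$.

Let $\xi_j$ be $\sqrt n$ times the centered sample at time $j$. For large $T$, the mean of $T^{-1}\sum_{j\le T}\xi_j^3$ is of exact order $n^{-1/2}$ in the network, and it is zero in the field model. Its variance is $O(1/T)$ in both, because the joint cumulants linking two times decay exponentially. This statistic distinguishes the models when $T/n\to\infty$.

## Discussion

The theorem justifies the diffusion model of [1] and identifies its continuum limit. On a fixed time interval, a linearized noise model would reach comparable accuracy. The nonlinear equation matters on longer intervals, where the network can leave its deterministic trajectory altogether.

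### Fluctuation-driven and fatigue-driven replay

The constants are uniform in the input. The input may therefore approach the onset of deterministic bursting as $n$ grows, from either side. The same estimate covers fatigue-driven bursts, fluctuation-driven bursts that occur within the time range, and the crossover between them. The theorem does not decide which regime a given network is in. It shows that this can be studied on Eq. (2).

### Biological limitations

The model has Poisson firing, pure depression and smooth connectivity. Refractoriness and facilitation are not covered, because the mean resource then no longer obeys a closed equation. Exactly threshold-linear transfer functions are also excluded.

### Theoretical challenges

Our error contains $(\log n)^6$, whereas Kurtz's fixed-time bound contains $\log n$. We have not determined the best power, nor whether the coupling in (a) can always be continued beyond times of order $n$. Escape over a fixed barrier takes a time exponential in $n$ and lies outside the theorem. On that scale, diffusion approximations already fail for birth-death processes [19].

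## Methods

### Conventions

We divide time into blocks $[t_k,t_{k+1}]$, where $t_k=k\Delta$ and $\Delta\le1$ is a small constant chosen at the end. Constants written $C_*$ do not depend on $\Delta$; constants written $C$ may. Put

$$\zeta=\sqrt{L/n}.$$

The constant $c$ of the theorem is chosen last. Making it small forces $n$ to be large and $\zeta$ to be small. An event is called *very likely* if it fails with probability at most $Ce^{-20L}$. Integrands against spike trains are evaluated at left limits.

We use the following form of Bernstein's inequality [20, 21]. Let $\mathcal M$ be a martingale in a Hilbert space, starting at zero, with jumps of norm at most $b$ and scalar predictable quadratic variation at most $v$. Then, with an absolute constant $C$,

$$
\mathbb P\big(\sup\|\mathcal M\|>C(\sqrt{vu}+bu)\big)\le Ce^{-u}. \tag{4}
$$

Since $n\le e^L$, taking $u$ to be a large multiple of $L$ absorbs union bounds over polynomially many events.

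The functions $e_k(\theta)=\cos(k\cdot\theta)+\sin(k\cdot\theta)$, $k\in\mathbb Z^d$, form an orthonormal basis for normalized Lebesgue measure. With $\langle k\rangle=1+|k|$, set

$$\|u\|_\sigma^2=\sum_k\langle k\rangle^{2\sigma}\langle u,e_k\rangle^2 .$$

Let $\mathcal K=\{k:-m/2<k_j\le m/2\text{ for all }j\}$. The integral $\int e_ke_l\,d\nu_M$ equals one if $k\equiv l\pmod m$ and zero otherwise. Hence $(e_k)_{k\in\mathcal K}$ is an orthonormal basis of $L^2(\nu_M)$. In case (F), our choice of $s$ gives

$$
\sum_{l\notin\mathcal K}\langle l\rangle^{-2s}\le C_*m^{d-2s}\le C_*n^{-2}. \tag{5}
$$

Thus $\|\nu-\nu_M\|_{-s}\le C_*/n$ in both cases.

We also use four elementary facts:

- Finite measures embed boundedly in $H^{-d}$.
- Multiplication by a $C^\sigma$ function is bounded on $H^{-\sigma}$, for integers $\sigma\ge0$.
- The operator $w$ maps $H^{-s}$ boundedly into every $C^r$.
- The map $u\mapsto au\nu$ from $L^2(\nu)$ to $H^{-s}$ has Hilbert–Schmidt norm at most $C_*\|a\|_{L^\infty(\nu)}$.

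In case (F), consider $(h,\bar x,Q,X)$ in $(H^s)^3\times H^{-s}$. Since $H^s$ is an algebra, the coefficients of Eqs. (2) and (3) are Lipschitz on bounded sets on which $Q$ is bounded away from zero. The standard theory [22] gives a unique maximal strong solution, which continues as long as it stays in such a set. Case (P) is treated in the same way, with $Q$ defined on the grid.

### A priori estimates for the network

The noise cancels in $y=h+wX$:

$$
\partial_ty=\frac{\mu-y}{\tau}+\frac{w\nu}{\tau_D}+\Big(\frac1\tau-\frac1{\tau_D}\Big)wX. \tag{6}
$$

The same identity holds for $y^n=h^n+wX^n$, with $\nu_M$ in place of $\nu$. Because $0\le x_i\le1$, the potential $h^n$ is bounded in each $C^r$, uniformly over times and spike trains. In particular, $1/C_*\le f_i\le C_*$.

Define $\bar x^n$ and $Q^n$ by Eq. (3) and the last line of Eq. (2), with $h^n$ in place of $h$ and initial values $x_0$ and $x_0^2$. These linear equations are uniformly damped. Their solutions are bounded in each $C^r$ and bounded away from zero. The same is true of $a^n=\sqrt{Q^nf(h^n)}$.

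**Lemma 1.** *Let $\sigma\in\{d,s\}$ and $du=(-\beta u+g)\,dt+dR$ in $H^{-\sigma}$, where $\beta\ge1/\tau_D$ and $\|\beta_t\|_{C^\sigma}\le C_*$. Suppose that, up to time $t$, the oscillation of $R$ on each block is at most $\varrho$. Then*

$$
\|u_t\|_{-\sigma}\le C_*\Big(\|u_0\|_{-\sigma}+\sup_{t'\le t}\|g_{t'}\|_{-\sigma}+\varrho/\Delta\Big).
$$

*Proof.* The multiplier $\exp(-\int_{t'}^t\beta)$ and its $t'$-derivative have $C^\sigma$ norm at most $C_*e^{-(t-t')/(2\tau_D)}$. Apply variation of constants. Integrate the $dR$ term by parts on each block, and sum the resulting geometric series. ∎

For $j=1,2$, define the martingales

$$
\mathcal M_j(t)=\frac1n\sum_i\delta_{\theta_i}\int_0^tx_i^{\,j}\,(d\mathcal N_i-f_i\,dt').
$$

Call a block *regular* if both oscillate by at most $C_0\zeta$ on it in $H^{-d}$. By Eq. (4), we can choose $C_0$ so that each block is very likely regular, conditionally on any past.

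The deviations $V_1=X^n-\bar x^n\nu_M$ and $V_2=n^{-1}\sum_ix_i^2\delta_{\theta_i}-Q^n\nu_M$ start at zero. With $U_2=U_0(2-U_0)$, they satisfy

$$
\begin{aligned}
dV_1&=-\big(\tau_D^{-1}+U_0f(h^n)\big)V_1\,dt-U_0\,d\mathcal M_1,\\
dV_2&=\big[2\tau_D^{-1}V_1-\big(2\tau_D^{-1}+U_2f(h^n)\big)V_2\big]dt-U_2\,d\mathcal M_2 .
\end{aligned}
$$

As long as all blocks are regular, Lemma 1 gives

$$
\|V_1\|_{-d}+\|V_2\|_{-d}\le C\zeta. \tag{7}
$$

At the start of each block we make a noise-free forecast $(\hat h,\hat x,\hat Q)$. It starts from $(h^n,\bar x^n,Q^n)(t_k)$ and solves

$$\partial_t\hat h=(\mu-\hat h)/\tau+U_0\,w\big(\hat xf(\hat h)\nu_M\big),$$

together with the equations for $\bar x$ and $Q$. Put $\hat a=\sqrt{\hat Qf(\hat h)}$. For small $\Delta$, the forecast exists on the whole block, $\hat a$ is bounded away from zero, and $\hat a$ and $\partial_t\hat a$ are bounded in $C^s$.

The network variables satisfy the same equations, apart from the forcing $U_0w(f(h^n)V_1\,dt+d\mathcal M_1)$. Apply Gronwall's inequality on one block and use Eq. (7). As long as all blocks are regular,

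$$
\|a^n-\hat a\|_\infty\le C\zeta,\qquad \|\psi_t\|_{-d}\le C\zeta, \tag{8}
$$

where

$$
\psi_t:=\frac1n\sum_i\Big(\frac{x_i^2f_i}{\hat a^2}-1\Big)\delta_{\theta_i}
=\frac{f(h^n)}{\hat a^2}V_2+\Big(\frac{(a^n)^2}{\hat a^2}-1\Big)\nu_M .
$$

### A Gaussian vector from an observation process

The next identity allows errors to be estimated one coordinate at a time, with no factor for the dimension.

**Lemma 2.** *Let $S=(S_\gamma)$ be a square-integrable random vector, and let $\lambda_\gamma>0$. Let $B$ be an independent standard Brownian motion of the same dimension. Put*

$$
O_r=rS+B_r,\qquad R_\gamma(r)=\mathbb E[S_\gamma-\lambda_\gamma B_{r,\gamma}\mid O_r].
$$

*There are independent variables $Z_\gamma\sim N(0,\lambda_\gamma)$ such that, for every $r_0>0$,*

$$
S_\gamma-Z_\gamma=\int_0^{r_0}\frac{\lambda_\gamma R_\gamma(r)}{(1+\lambda_\gamma r)^2}\,dr+\frac{S_\gamma}{1+\lambda_\gamma r_0}+\Gamma_\gamma+\Gamma'_\gamma . \tag{9}
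$$

*Each of $\Gamma_\gamma$ and $\Gamma'_\gamma$ is centered Gaussian with variance at most $1/r_0$.*

*Proof.* The conditional mean of $S$ given the observations up to time $r$ is $\hat S_r=\mathbb E[S\mid O_r]$. By the innovation theorem [23], $\tilde B_r=O_r-\int_0^r\hat S_u\,du$ is a standard Brownian motion.

Fix a coordinate and drop its index. By definition, $R=\hat S-\lambda(O-r\hat S)$, so $\hat S=(\lambda O+R)/(1+\lambda r)$. Therefore

$$
d\Big(\frac{\lambda O_r}{1+\lambda r}\Big)=\frac{\lambda R(r)}{(1+\lambda r)^2}\,dr+\frac{\lambda\,d\tilde B_r}{1+\lambda r}.
$$

Set $Z=\int_0^\infty\lambda(1+\lambda r)^{-1}d\tilde B_r$, which has variance $\lambda$. Integrating up to $r_0$ gives Eq. (9), with

$$\Gamma=-\frac{\lambda B_{r_0}}{1+\lambda r_0},\qquad \Gamma'=-\int_{r_0}^\infty\frac{\lambda\,d\tilde B_r}{1+\lambda r}. $$

Both variances are at most $1/r_0$. ∎

### The effect of one additional spike

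In this subsection and the next, we condition on the past of a block, shift the block to $[0,\Delta]$, and count spikes from its start.

For a time $t$ and a neuron $i$, we construct a perturbed network, whose variables carry a prime. It agrees with the original before $t$, and neuron $i$ fires an extra spike at $t$. Afterwards:

- each original spike of neuron $j$ is kept with probability $\min(1,f_j'/f_j)$;
- neuron $j$ fires further spikes at rate $(f_j'-f_j)^+$.

These choices use fresh randomness. We write $\mathbb E'$ for the average over it, with the original spike trains held fixed. The perturbed network has intensities $f'_j$, so it follows Eq. (1) after time $t$.

Let $q_j(u)$ count the spikes of neuron $j$ up to time $u$ that occur in only one of the two networks, and put $q=\sum_jq_j$. Define the signed measures

$$
d\pi_j=x_j'\,(d\mathcal N_j'-f_j'\,du)-x_j\,(d\mathcal N_j-f_j\,du).
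$$

**Lemma 3.**

*(i) The total variations of the $\pi_j$ sum to at most $Cq(\Delta)$, and $\mathbb P(q(\Delta)>z)\le Ce^{-z/C}$.*

*(ii) On $(t,\Delta]$ we have $\mathbb E'd\pi_j=\kappa_j^{t,i}(u)\,(d\mathcal N_j-f_j\,du)$, where $\kappa^{t,i}_j$ is predictable for the original network. If $\sum_l\mathcal N_l(u^-)\le An$, then*

$$
|\kappa_j^{t,i}(u)|\le\mathbf 1_{j=i}+C_A\,\frac{1+\mathcal N_j(u^-)}{n}.
$$

*Proof.* The difference $|x_j'-x_j|$ grows by at most one at an unshared spike. It is multiplied by $1-U_0$ at a shared spike, and it decreases between spikes. It is therefore at most $q_j$, and its values just before the shared spikes sum to at most $q_j/U_0$.

Hence $x_j'd\mathcal N_j'-x_jd\mathcal N_j$ has total variation at most $Cq_j$. Equation (1) then gives $|f_j'-f_j|\le Cq/n$, and the bound on the $\pi_j$ follows. The intensity of $q$ is $\sum_j|f_j'-f_j|\le Cq$. Comparison with a linear pure birth process, whose size is geometric, proves the tail bound.

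Since $f_j'-(f_j'-f_j)^+=f_j\min(1,f_j'/f_j)$, the identity in (ii) holds with

$$
\kappa_j^{t,i}=\mathbb E'\big[x_j'\min(1,f_j'/f_j)\big]-x_j .
$$

This depends only on the original spikes before $u$. Its modulus is at most $\mathbb E'[q_j+Cq/n](u^-)$. With the original spikes fixed,

$$
\mathbb E'q_j(u)\le\mathbf 1_{j=i}+\frac Cn\int_{(t,u]}\mathbb E'q(v^-)\,\big(d\mathcal N_j(v)+dv\big).
$$

Summing over $j$ and applying Gronwall's inequality gives $\mathbb E'q(u^-)\le e^{C(A+1)}$. Substituting this back proves (ii). ∎

### Construction of the white noise on one block

**Proposition 4.** *Using additional independent randomness, one can construct $W$ on a block so that its conditional law is that of the Wiener process in Eq. (2), whatever the past. If all earlier blocks are regular, then with conditional probability at least $1-Ce^{-4L}$,*

$$
\sup_{t\le\Delta}\Big\|\mathcal M_1(t)-\mathcal M_1(0)-\frac1{\sqrt n}\int_0^t\hat a\,dW\Big\|_{-s}\le\frac{CL^6}{n}. \tag{10}
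$$

*Proof.* **Step 1: coordinates.** Choose $J$ with $n\le2^J<2n$. Consider the first $2^J$ Haar functions $\chi$ on the block, including the constant. Normalize them so that $|\chi|=1$ on the support $I$ of $\chi$. For $\gamma=(\chi,k)$ with $k\in\mathcal K$, put

$$
\rho_k=\langle k\rangle^{-2d},\qquad
\varphi_\gamma(t,i)=\frac{\rho_k\,\chi(t)\,e_k(\theta_i)}{\hat a(t,\theta_i)},\qquad
\lambda_\gamma=n|I|\rho_k^2 .
$$

There are at most $2n^2$ indices. Only $J+1$ Haar functions are nonzero at a given time, so the Euclidean norm satisfies $|\varphi(t,i)|^2\le CL$. We apply Lemma 2 to

$$
S=\sum_i\int_0^\Delta\varphi(t,i)\,x_i\,(d\mathcal N_i-f_i\,dt).
$$

Let $D^{t,i}=\sum_j\int\varphi(u,j)\,d\pi_j(u)$ be the change in $S$ caused by the extra spike. By Lemma 3, $|D^{t,i}|\le C\sqrt L\,q(\Delta)$. Put $v_\gamma=\varphi_\gamma x_if_i$, so that $|v_\gamma|\le C\rho_k\mathbf 1_I$.

**Step 2: a formula for $R$.** Construct the network by thinning Poisson measures and apply Mecke's formula [24]. For bounded measurable $g$, this gives

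$$
\mathbb E[S_\gamma g(S)]=\sum_i\int\mathbb E\big[v_\gamma\,\big(g(S+D^{t,i})-g(S)\big)\big]\,dt. \tag{11}
$$

The right side depends only on the separate laws of the two continuations, given the past at time $t$. We may therefore use the coupling of Lemma 3.

Put $G=B_r/\sqrt r$, so that $O_r/r=S+G/\sqrt r$. Shifting a standard Gaussian vector $G$ by $z$ amounts to inserting the weight $e^{z\cdot G-|z|^2/2}$. Apply Eq. (11) to functions of $S+G/\sqrt r$, and use this shift with $z=\sqrt r\,D^{t,i}$. We obtain $R_\gamma(r)=\mathbb E[\Xi_\gamma(r)\mid O_r]$, where

$$
\begin{aligned}
\Xi_\gamma(r)&=\sqrt r\;\mathcal T_\gamma\cdot G+\sum_i\int v_\gamma\,\mathbb E'\,\Psi(\sqrt r\,D^{t,i})\,dt,\\
\mathcal T_\gamma&=\sum_i\int v_\gamma\,\mathbb E'D^{t,i}\,dt-\lambda_\gamma\mathbf e_\gamma,\\
\Psi(z)&=e^{z\cdot G-|z|^2/2}-1-z\cdot G .
\end{aligned}\tag{12}
$$

Here $\mathbf e_\gamma$ is a coordinate unit vector.

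**Step 3: the linear term.** We claim that it is very likely that

$$
|\mathcal T_\gamma|\le CL^{3/2}\sqrt{n|I|}. \tag{13}
$$

The extra spike itself contributes $\varphi(t,i)x_i$ to $D^{t,i}$. Combine this contribution with $-\lambda_\gamma\mathbf e_\gamma$. By orthogonality, the resulting vector has $(\chi',l)$-coordinate

$$
n\rho_k\rho_l\int\chi\chi'\,\langle\psi_t,e_ke_l\rangle\,dt .
$$

On a regular block, Eq. (8) gives $|\langle\psi_t,e_ke_l\rangle|\le C\zeta\langle k\rangle^d\langle l\rangle^d$. Take the Euclidean norm inside the integral and use $\sum_l\rho_l^2\langle l\rangle^{2d}<\infty$. This bounds the vector by $Cn|I|\zeta\sqrt L\le CL\sqrt{n|I|}$.

By Lemma 3(ii) and Fubini's theorem, the rest of $\mathcal T_\gamma$ is the terminal value of a martingale:

$$
\sum_j\int\varphi(u,j)K_j(u)\,(d\mathcal N_j-f_j\,du),\qquad
K_j(u)=\sum_i\int_0^uv_\gamma(t,i)\,\kappa_j^{t,i}(u)\,dt .
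$$

Stop it when the total spike count exceeds $An$ or an individual count exceeds $AL$. The rates are bounded, so for a large constant $A$ it is very likely never stopped. Before stopping,

$$|K_j|\le C|I|(1+\mathcal N_j),\qquad \sum_j(1+\mathcal N_j)^2\le CLn .$$

The jumps are therefore at most $CL^{3/2}|I|$, and the predictable quadratic variation is at most $CL^2|I|^2n$. Since $L^2\le n$ and $|I|\le1$, Eq. (4) proves Eq. (13).

**Step 4: the error in each coordinate.** Put $p=6L$. Expand $\Psi$ in Hermite polynomials and use Gaussian hypercontractivity. If $p|z|^2\le1$, then

$$
\|\Psi(z)\|_{L^p}\le\sum_{j\ge2}\frac{(\sqrt p\,|z|)^j}{\sqrt{j!}}\le Cp|z|^2 .
$$

For all $z$ we also have $\|\Psi(z)\|_{L^1}\le2+|z|$.

By Lemma 3(i), for each $(t,i)$ it is very likely that $q(\Delta)\le CL$, and then $|D^{t,i}|^2\le CL^3$. Choose $r_0=c_0L^{-4}\le1$, with $c_0$ so small that $pr_0|D^{t,i}|^2\le1$ on this event.

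Split $\Xi_\gamma=\Xi_\gamma^{(1)}+\Xi_\gamma^{(2)}$ as follows. To form $\Xi_\gamma^{(1)}$, multiply the linear term in Eq. (12) by the indicator of Eq. (13), and insert the indicator of $q(\Delta)\le CL$ in front of $\Psi$. The vector $G$ is independent of all spike trains, and $\sum_i\int|v_\gamma|\,dt\le C\lambda_\gamma/\rho_k$. For $r\le r_0$, Minkowski's inequality therefore gives

$$
\|\Xi_\gamma^{(1)}(r)\|_{L^p}\le C\rho_k^{-1}\big(L^2\sqrt{\lambda_\gamma r}+L^4\lambda_\gamma r\big).
$$

Lemma 3(i) gives $\|D^{t,i}\|_{L^2}\le C\sqrt L$ and $\|\mathcal T_\gamma\|_{L^2}\le Cn\sqrt L$. By the Cauchy–Schwarz inequality,

$$
\|\Xi_\gamma^{(2)}(r)\|_{L^1}\le Cn\sqrt L\,e^{-10L}\le Ce^{-8L}.
$$

Conditional expectation contracts both norms. Moreover,

$$
\int_0^\infty\frac{1+\sqrt u}{(1+u)^2}\,du<\infty,\qquad
\int_0^{\lambda_\gamma r_0}\frac{u\,du}{(1+u)^2}\le\log(1+n).
$$

The integral in Eq. (9) is thus the sum of a term with $L^p$ norm at most $CL^5/\rho_k$ and a term with $L^1$ norm at most $Ce^{-8L}$.

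By Eq. (4), it is very likely that $|S_\gamma|\le C(\sqrt{\lambda_\gamma L}+L)$. Hence the remaining terms of Eq. (9) are very likely at most $C(\sqrt{L/r_0}+L)\le CL^{5/2}$. Markov's inequality and a union bound now show that, with probability at least $1-Ce^{-4L}$,

$$
|S_\gamma-Z_\gamma|\le CL^5/\rho_k\quad\text{for all }\gamma. \tag{14}
$$

**Step 5: from coordinates to paths.** By adding independent Brownian bridges, construct independent standard Brownian motions $W_k$, $k\in\mathcal K$, with

$$Z_{(\chi,k)}=\sqrt n\,\rho_k\int\chi\,dW_k .$$

Put $W^M=\sum_{k\in\mathcal K}W_ke_k\nu_M$ and $\widetilde{\mathcal M}(t)=\int_0^t\hat a^{-1}d\mathcal M_1$.

If $t$ is a multiple of $2^{-J}\Delta$, then $\mathbf 1_{[0,t]}$ is a combination of at most $J+1$ Haar functions, with coefficients of modulus at most one. At these times, Eq. (14) gives

$$
\big|\langle\widetilde{\mathcal M}(t)-n^{-1/2}W^M_t,\,e_k\rangle\big|\le CL^6\langle k\rangle^{4d}/n . \tag{15}
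$$

It is very likely that every interval between consecutive such times contains at most $CL$ spikes, and that every $W_k$ oscillates by at most $C\zeta$ on it. Equation (15) then holds for all $t$.

On the grid, each $e_l$ coincides with some $e_k$ with $k\in\mathcal K$ and $|k|\le|l|$. So Eq. (15) holds for all $k\in\mathbb Z^d$. Since $s\ge5d$, summation gives

$$\|\widetilde{\mathcal M}-n^{-1/2}W^M\|_{-s}\le CL^6/n .$$

In case (P), take $W=W^M$. In case (F), add independent Brownian motions for $k\notin\mathcal K$ and take $W=\sum_{k\in\mathbb Z^d}W_ke_k\nu$. By Eqs. (4) and (5), it is very likely that $\sup_t\|W-W^M\|_{-s}\le C\sqrt L/n$.

Finally, integrate $\int\hat a\,d(\widetilde{\mathcal M}-n^{-1/2}W)$ by parts. The $C^s$ bounds on $\hat a$ and $\partial_t\hat a$ give Eq. (10). ∎

### From one block to long times

We now prove the theorem. Apply Proposition 4 to successive blocks. Its construction depends measurably on the state at the start of the block, and leaves the law of the network unchanged.

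For $t_k\le t<t_{k+1}$, let $\mathcal G_t$ be generated by all randomness used in earlier blocks and by $W$ up to time $t$. Then $W$ is a Wiener process for this filtration. The spikes in the current block are not adapted to it, so the steering force may use the network only up to time $t_k$.

**The steered model.** Write

$$F_t=f(h_t)-f(h^n_t),\qquad a=\sqrt{Qf(h)},\qquad \delta_0=C_2L^6/n .$$

Let $\mathbf Y$ solve Eq. (2) with $dW$ replaced by

$$
d\widetilde W=dW-b\,\nu\,dt,\qquad b_t=\sqrt n\,\frac{F_{t_k}\,\bar x^n_{t_k}}{a_t}\quad(t_k\le t<t_{k+1}).
$$

Set $b$ permanently to zero once $\|b\|_{L^\infty(\nu)}$ exceeds $C_3\sqrt n\,\delta_0$ or the solution ends. While it is on, the steering adds to $X$ the drift $U_0F_{t_k}\bar x^n_{t_k}\nu$, which is constant on each block. The steered equation is therefore locally well posed. It still satisfies Eq. (6).

The constants $C_2$ and $C_3$, and the constant $C_1$ below, are fixed in the course of the argument. Given $C_2$, a small $c$ ensures $\delta_0\le\zeta$.

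Let $\Omega_0$ be the event that, on every block meeting $[0,T]$:

- the block is regular;
- Eq. (10) holds;
- the $\mathcal G$-martingale
$$n^{-1/2}\int_{t_k}^t(a-\hat a)\,\mathbf 1\{\|a-\hat a\|_{L^\infty(\nu)}\le C_1\zeta\}\,dW,$$
stopped if the solution ends, has $H^{-s}$ norm at most $CL/n$.

There are at most $Cn$ blocks. By Proposition 4 and Eq. (4), $\mathbb P(\Omega_0^c)\le Ce^{-3L}$.

**The steered model follows the network.** We argue pathwise on $\Omega_0$. Put

$$u=X-X^n,\qquad E(t)=\frac1n+\sup_{t'\le t}\|u_{t'}\|_{-s}.$$

Let $T_*$ be the first time at which $E$ exceeds $\delta_0$ or the solution ends. Consider $t\le T$ with $t<T_*$. Subtracting the two versions of Eq. (6) gives

$$
\|h_t-h_t^n\|_{C^s}+\|\partial_t(y-y^n)\|_{C^s}+\|F_t\|_{C^s}\le C_*E(t). \tag{16}
$$

In case (F), the damped equations for $\bar x$ and $Q$ then give $\|Q-Q^n\|_\infty\le CE$. In case (P), we have $(\bar x-\bar x^n)\nu=u+V_1$. All norms on the fixed grid are equivalent, so Eq. (7) gives $\|Q-Q^n\|_{L^\infty(\nu)}\le C(E+\zeta)$.

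In both cases, Eq. (8) and $E\le\zeta$ yield $\|a-\hat a\|_{L^\infty(\nu)}\le C_1\zeta$. In particular, $a$ is bounded below, and $\|b\|_{L^\infty(\nu)}\le C_3\sqrt n\,\delta_0$. This fixes $C_1$ and $C_3$ independently of $C_2$. Thus the steering is on, and the indicator in the definition of $\Omega_0$ equals one.

Subtracting the equations for $X$ and $X^n$, we obtain

$$
du=\big[-\big(\tau_D^{-1}+U_0f(h)\big)u+g\big]dt+dR,
$$

where

$$
\begin{aligned}
g_t&=U_0\big(F_{t_k}\bar x^n_{t_k}\nu-F_tX^n_t\big),\\
dR&=\frac{\nu-\nu_M}{\tau_D}\,dt+U_0\Big(d\mathcal M_1-\frac{a\,dW}{\sqrt n}\Big).
\end{aligned}
$$

On $\Omega_0$, the oscillation of $R$ on each block is at most $\varrho=CL^6/n$.

The two terms of $g$ nearly cancel. Regularity and Eq. (7) give

$$
\|X_t^n-\bar x^n_{t_k}\nu\|_{-s}+\|h^n_t-h^n_{t_k}\|_{C^s}\le C_*\Delta+C\zeta .
$$

The equation for $u$ gives $\|u_t-u_{t_k}\|_{-s}\le C_*\Delta E(t)+\varrho$. Since $h-h^n=(y-y^n)-wu$, Eq. (16) bounds the increment of $h-h^n$ within a block by $C_*(\Delta E(t)+\varrho)$ in $C^s$. Now use the factorization

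$$F=(h-h^n)\int_0^1\frac{df}{dh}\big(h^n+z(h-h^n)\big)\,dz .$$

Within a block, the second factor changes by at most $C_*\Delta+C\zeta$ in $C^s$. It follows that

$$
\|F_t-F_{t_k}\|_{C^s}+\|g_t\|_{-s}\le(C_*\Delta+C\zeta)E(t)+C_*\varrho .
$$

Since $\|u_0\|_{-s}\le C_*/n$, Lemma 1 gives

$$
E(t)\le(C_*\Delta+C\zeta)E(t)+CL^6/n ,
$$

with constants independent of $C_2$ and $T$.

Choose $\Delta$ so that $C_*\Delta\le1/4$. For small $c$ we also have $C\zeta\le1/4$. Hence $E(t)\le2CL^6/n$, which is at most $\delta_0/2$ once $C_2$ is large. The jumps of $u$ are at most $C_*/n\le\delta_0/4$, so $E$ cannot cross $\delta_0$ by time $T$.

The solution also stays bounded, with $Q$ bounded away from zero, so it cannot end by time $T$. Thus $T_*>T$, and Eq. (16) gives

$$
\operatorname{dist}(\mathbf Y^n,\mathbf Y)\le\delta\quad\text{on }\Omega_0. \tag{17}
$$

**Removing the steering.** By construction, the following bound holds surely:

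$$
\int_0^T\|b\|_{L^2(\nu)}^2\,dt\le V:=CL^{12}T/n .
$$

Let $\widetilde{\mathbb P}$ have density $e^\ell$ with respect to $\mathbb P$, where

$$\ell=\int_0^T\langle dW,b\rangle-\frac12\int_0^T\|b\|^2_{L^2(\nu)}\,dt .$$

By Girsanov's theorem [22], $\widetilde W$ is a Wiener process under $\widetilde{\mathbb P}$. By uniqueness, the law of $\mathbf Y$ under $\widetilde{\mathbb P}$ is that of the unsteered model (2).

Pinsker's inequality bounds the total variation distance between $\mathbb P$ and $\widetilde{\mathbb P}$ by $\sqrt V/2$. Take a maximal coupling of the steered and unsteered paths, and glue it to the coupling in Eq. (17). The failure probability is at most $\sqrt V/2+Ce^{-3L}\le\eta$. This proves (a).

For (b), put $\eta'=V/2+2\sqrt{VL}$. For small $c$, we have $\eta'\le C\sqrt{L^{13}T/n}\le1$. By the exponential martingale inequality, $|\ell|>\eta'$ has probability at most $2e^{-2L}$ under either measure. Together with Eq. (17), this gives

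$$
\begin{aligned}
\mathbb P(\mathbf Y^n\in A)&\le\mathbb P(\mathbf Y\in A^\delta)+Ce^{-3L}\le e^{\eta'}\,\widetilde{\mathbb P}(\mathbf Y\in A^\delta)+Ce^{-2L},\\
\widetilde{\mathbb P}(\mathbf Y\in A)&\le e^{\eta'}\,\mathbb P(\mathbf Y\in A)+2e^{-2L}\le e^{\eta'}\,\mathbb P(\mathbf Y^n\in A^\delta)+Ce^{-2L}.
\end{aligned}
$$

For suitable constants in the theorem, $e^{\eta'}\le1+\eta$ and $Ce^{-2L}\le e^{-L}$. This proves (b). ∎
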